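# A Goldman–Tucker theorem for continuous functions on polyhedral sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution $x^*$ of the variational inequality defined by a function $\phi$ and a polyhedral set $K$ is nondegenerate if $-\phi(x^*)\in\operatorname{ri}N_K(x^*)$. We call a solution *cross-nondegenerate* if there are points $\hat x\in K$ arbitrarily close to it with $-\phi(x^*)\in\operatorname{ri}N_K(\hat x)$ and $-\phi(\hat x)\in\operatorname{ri}N_K(x^*)$. We prove that such a solution exists for every continuous $\phi$ when $K$ is bounded, and for affine $\phi$ on any $K$ under two conditions on the recession directions. From this we derive a generalization of the theorem of Sznajder and Gowda on nondegenerate solutions of copositive affine variational inequalities. We also characterize the continuous functions that admit a nondegenerate solution on every polytope, and we extend Norde's theorem on bimatrix games to finite games on directed graphs without odd directed cycles.

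**Key Words.** *Nondegenerate solution, strict complementarity, variational inequality, copositive matrix, error bound, quasi-strict equilibrium.*

**AMS subject classifications.** 90C33, 49J40, 91A10

## 1 Introduction

Strict complementarity is a frequent hypothesis in sensitivity analysis and in the study of algorithms, but there are few classes of problems in which it is known to be attainable. The basic result is that of Goldman and Tucker [9]: if $M$ is skew-symmetric and the linear complementarity problem LCP$(M,q)$ is solvable, then some solution satisfies $x^*+Mx^*+q>0$.

Ferris and Pang [7] carried this over to monotone affine variational inequalities (AVIs) whose quadratic form vanishes on the feasible set. They also showed that, for monotone AVIs, the existence of a nondegenerate solution is equivalent to an error bound. Sznajder and Gowda ([19], Thm. 11) replaced monotonicity by copositivity. They obtained a nondegenerate solution when $\langle Mx,x\rangle$ is nonnegative on the polyhedral set $K$ and vanishes on a certain nonempty subset $E$ of the feasible set. In a separate development, Norde [16] proved that every bimatrix game has a quasi-strict, that is, nondegenerate, equilibrium. Shorter proofs were found by Fujimoto, Karunathilake, and Ranade [8] and recently by Hansen and Nie [11]. All of these theorems concern affine functions of a special form. Some restriction is unavoidable, since the only solution for $\phi(x)=x$ on $[0,1]$ is degenerate.

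In this article we show that a two-point version of nondegeneracy can be attained for *every* continuous function on a polytope. There is always a solution $x^*$, with points $\hat x\in K$ as close to it as we please, such that

$$-\phi(x^*)\in\operatorname{ri}N_K(\hat x)\qquad\text{and}\qquad-\phi(\hat x)\in\operatorname{ri}N_K(x^*).$$

Theorem 1 proves this on any polyhedral set, inside any bounded open set of nonzero degree. Such a solution is nondegenerate precisely when $\langle\phi(\hat x)-\phi(x^*),\hat x-x^*\rangle\le0$. Existence theorems for nondegenerate solutions then follow quickly.

Section 4 gives three such theorems for nonlinear problems.

- A continuous $\phi$ on a convex set admits a nondegenerate solution on every polytope in that set if and only if $-\phi$ is pseudomonotone.
- On products of polytopes, a pattern of dependence among the blocks guarantees a nondegenerate solution for all continuous $\phi$ if and only if it has no odd directed cycle. Norde's theorem is the linear case with two simplices.
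- For a locally Lipschitz $\phi$ on a polytope, an error bound in terms of the gap function with exponent greater than $1/2$ forces a nondegenerate solution.

In Section 5 we treat AVIs on arbitrary polyhedral sets and generalize the theorem of Sznajder and Gowda. Copositivity is required only on the recession cone, along with a recession condition that their hypotheses imply. The vanishing of the quadratic form is replaced by conditions that are necessary and sufficient for the solution we construct to be nondegenerate.

Our proofs use degree theory and a smoothing of the complementarity conditions, a device familiar from interior-point and smoothing methods [3], [15]. The new step is to fit the smoothing curve to the given function. For monotone and sufficient LCPs, a point $\hat x$ as above can be read off from the known expansion of interior-point paths in the square root of the path parameter [20]. We do not claim that case as new.

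## 2 Preliminaries

Throughout, $K$ is a nonempty polyhedral set in $\mathbb R^n$, with normal cones $N_K(x)$ and Euclidean projection $\Pi_K$. A *polytope* is a bounded set of this kind, of any dimension. The function $\phi:\mathbb R^n\to\mathbb R^n$ is continuous; a function given only on $K$ is extended as $\phi\circ\Pi_K$. We write "ri" for relative interior, $\wedge$ for componentwise minimum, $X^*$ for the dual cone of $X$, and $e$ for the vector of ones.

For $x\in K$, put

$$B(x):=\operatorname*{argmin}_{u\in K}\langle\phi(x),u\rangle,\qquad g(x):=\sup_{u\in K}\langle\phi(x),x-u\rangle\in[0,\infty].$$

The set $B(x)$ is a face of $K$, possibly empty, and $g$ is the *gap function*. The problem VI$(\phi,K)$ asks for $x\in K$ with $x\in B(x)$. Its solution set SOL is the zero set of $g$, and also of

$$f(x):=x-\Pi_K(x-\phi(x)).$$

A solution $x^*$ is *nondegenerate* if $-\phi(x^*)\in\operatorname{ri}N_K(x^*)$.

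Let $L$ be the subspace parallel to $\operatorname{aff}K$. After discarding the inequalities that hold as equations on all of $K$, we may write

$$K=\{x\in\operatorname{aff}K: s(x)\ge0\},\qquad s(x):=Ax-b\in\mathbb R^m,$$

where $s(x^0)>0$ for some $x^0\in K$. With $a_i$ denoting the rows of $A$, define for any index set $I$

$$C_I:=L^\perp+\operatorname{cone}\{a_i:i\in I\}.$$

Then $N_K(x)=-C_I$ for $I=\{i:s_i(x)=0\}$. We call $y\in\mathbb R^m$ a *multiplier* for $c\in\mathbb R^n$ if $y\ge0$ and $c-A^ty\in L^\perp$. In that case

$$\langle c,u-x\rangle=\langle y,s(u)-s(x)\rangle\quad\text{for all }u,x\in K.\tag{1}$$

The following facts are standard (cf. [7]).

**Proposition 1** *For $x\in K$ and $c\in\mathbb R^n$, the following are equivalent:*

(a) *$-c\in\operatorname{ri}N_K(x)$.*

(b) *$c$ has a multiplier $y$ with $y\wedge s(x)=0$ and $y+s(x)>0$.*

(c) *$x\in\operatorname{ri}\operatorname{argmin}_{u\in K}\langle c,u\rangle$.*

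**Proof.** Linear maps commute with relative interiors ([17], Thm. 6.6), so (a) and (b) are equivalent. Under (b), formula (1) shows that the minimizers are the points of $K$ at which all the constraints active at $x$ are active. This gives (c).

Suppose that (c) holds and (a) fails. Then $N_K(x)$ has a nontrivial supporting hyperplane at $-c$. Thus there is a vector $v$ tangent to $K$ at $x$ such that $\langle c,v\rangle=0$ and $-v$ is not tangent. For small $\varepsilon>0$, the point $x+\varepsilon v$ is a minimizer while $x-\varepsilon v\notin K$, contradicting (c). ∎

We say that a bounded open set $\Omega$ is *essential* if $f$ has no zero on $\partial\Omega$ and $\deg(f,\Omega,0)\ne0$. By the nearness property of the degree [14], every continuous $\tilde f$ with $\sup_{\overline\Omega}\|\tilde f-f\|<\min_{\partial\Omega}\|f\|$ then has a zero in $\Omega$. When $K$ is a polytope, the homotopy $x-t\,\Pi_K(x-\phi(x))$, $0\le t\le1$, shows that every sufficiently large open ball about the origin is essential.

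## 3 Cross-nondegenerate solutions

By Proposition 1, nondegeneracy means that $x^*\in\operatorname{ri}B(x^*)$. For $\phi(x)=x$ on $[0,1]$ this fails, because $x^*=0$ and $B(0)=[0,1]$. However, each $\hat x\in(0,1)$ lies in $\operatorname{ri}B(0)$ and satisfies $B(\hat x)=\{0\}$. This suggests the following notion.

**Definition 1** *A point $\hat x\in K$ is a companion of a solution $x^*$ if*

$$\hat x\in\operatorname{ri}B(x^*)\qquad\text{and}\qquad x^*\in\operatorname{ri}B(\hat x).$$

*A solution is cross-nondegenerate if each of its neighborhoods contains a companion of it.*

A nondegenerate solution is its own companion. Proposition 1 expresses the definition in terms of normal cones, so cross-nondegeneracy depends only on the part of $K$ near $x^*$.

**Proposition 2** *Let $\hat x$ be a companion of a solution $x^*$, and let $\kappa:=\langle\phi(\hat x)-\phi(x^*),\hat x-x^*\rangle$. Then $\langle\phi(x^*),\hat x-x^*\rangle=0$ and $\kappa=g(\hat x)\ge0$. Moreover, $x^*$ is nondegenerate if and only if $\kappa=0$.*

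**Proof.** The first equality holds because both points lie in $B(x^*)$. The second then follows from $x^*\in B(\hat x)$. Now $B(\hat x)$ is the smallest face containing $x^*$, so $B(\hat x)\subseteq B(x^*)$. Likewise $B(x^*)$ is the smallest face containing $\hat x$. Hence

$$\kappa=0\iff\hat x\in B(\hat x)\iff B(\hat x)=B(x^*)\iff x^*\in\operatorname{ri}B(x^*).\qquad∎$$

Here is our main result.

**Theorem 1** *Let $\phi$ be continuous and $K$ polyhedral. Then every essential set contains a cross-nondegenerate solution of* VI$(\phi,K)$. *In particular, such a solution exists whenever $K$ is a polytope.*

The proof replaces complementarity by the condition that each pair $(s_i,y_i)$ lie on a curve in the open quadrant. We first show that any decreasing curve close enough to the axes can be used.

**Proposition 3** *Let $\Omega$ be essential, and let $\mu>0$ satisfy $\sqrt{m\mu}<\min_{\partial\Omega}\|f\|$. Let $\beta$ be a decreasing bijection of $(0,\infty)$ with $t\beta(t)\le\mu$ for all $t$. Then there is an $x\in\Omega\cap K$ with $s(x)>0$ such that the vector $y$ given by $y_i=\beta(s_i(x))$ is a multiplier for $\phi(x)$.*

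**Proof.** Let $h(t):=-\int_1^t\beta$, extended to $t=0$ by its limit, which may be $+\infty$. For $u\in\mathbb R^n$, the function

$$x\mapsto\tfrac12\|x-u\|^2+\sum_i h(s_i(x))$$

is lower semicontinuous and strongly convex on $K$, and finite at $x^0$. It therefore has a unique minimizer $x=P(u)$. We have $s(x)>0$, for otherwise $\beta(0+)=\infty$ would make the derivative in the direction $x^0-x$ equal to $-\infty$. Hence $y:=\beta(s(x))$, with $\beta$ applied componentwise, is a multiplier for $x-u$.

If $x'$ and $y'$ correspond to another point $u'$, then (1) gives

$$\langle(x-u)-(x'-u'),x-x'\rangle=\langle y-y',s(x)-s(x')\rangle\le0.$$

Thus $P$ is nonexpansive. Next let $z=\Pi_K(u)$. Adding the inequalities

$$\langle x-u,x-z\rangle=\langle y,s(x)-s(z)\rangle\le m\mu\qquad\text{and}\qquad\langle u-z,x-z\rangle\le0,$$

we get $\|P(u)-\Pi_K(u)\|^2\le m\mu$. By the nearness property, some $x\in\Omega$ satisfies $x=P(u)$ with $u=x-\phi(x)$. Since $x-u=\phi(x)$, this is the required point. ∎

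**Proof of Theorem 1.** Let $\Omega$ be essential. Let $W$ be the set of pairs $(x,w)$ such that $x\in K\cap\overline\Omega$ and $w=(s(x),y)\in\mathbb R^{2m}$, where $y$ is a multiplier for $\phi(x)$ with $\langle y,s(x)\rangle\le1$. This set is closed. It is also bounded, since $s(x^0)>0$ and

$$\langle y,s(x^0)\rangle\le1+\langle\phi(x),x^0-x\rangle$$

by (1). The components $s_i$ and $y_i$ of $w$ are called *partners*, and $l'$ denotes the index of the partner of $w_l$.

*Step 1: a consequence of compactness.* For every $r>0$ there is an $\eta(r)>0$ with the following property.

> $(*)$ If $\alpha\subseteq\{1,\dots,2m\}$, $(x,w)\in W$, and $w_l\le\eta(r)$ for all $l\in\alpha$, then some $(\hat x,\hat w)\in W$ satisfies $\hat w_l=0$ for all $l\in\alpha$ and $\|(\hat x,\hat w)-(x,w)\|_\infty<r$.

Otherwise, for some fixed $r$ and $\alpha$, there would be a convergent sequence of counterexamples whose components in $\alpha$ tend to zero. Its limit would serve as $(\hat x,\hat w)$ for all late terms of the sequence.

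*Step 2: the curves.* For a positive integer $k$, define numbers $r_j=r_j(k)$ by

$$r_0=1/k,\qquad r_{j+1}=\min\{\eta(r_j),\,r_j/2\}.$$

Define $\beta_k$ on $[1/k,\infty)$ by linear interpolation of the values

$$\beta_k\big((j+1)/k\big)=r_j,\qquad j=0,1,2,\dots$$

This is a decreasing bijection onto $(0,1/k]$. Extend it to $(0,1/k]$ by its inverse. The result is a decreasing bijection of $(0,\infty)$ which is its own inverse. For $(j+1)/k\le t\le(j+2)/k$ we have

$$t\beta_k(t)\le(j+2)2^{-j}/k^2\le2/k^2.$$

By symmetry, $t\beta_k(t)\le2/k^2$ for all $t>0$.

For all large $k$, Proposition 3 now gives $(x^k,w^k)\in W$ with

$$w^k_l=\beta_k(w^k_{l'})\qquad\text{for }l=1,\dots,2m.\tag{2}$$

Pass to a subsequence converging to $(x^*,w^*)\in W$, and write $w^*=(s(x^*),y^*)$. Then $\langle y^*,s(x^*)\rangle=0$, so $x^*$ is a solution by (1). It lies in $\Omega$, because $\partial\Omega$ contains no solution.

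*Step 3: the companions.* Put $\alpha:=\{l:w^*_{l'}>0\}$. Choose $\tau>0$ so that every positive component of $w^*$ exceeds $2\tau$, and let $j:=\lceil\tau k\rceil$. For large $k$,

$$\tau<\frac{j+1}{k}<\frac{j+2}{k}<2\tau .$$

Also, for large $k$, we have $w^k_{l'}>2\tau$ when $l\in\alpha$ and $w^k_{l'}<\tau$ when $l\notin\alpha$. Since $\beta_k$ is decreasing, (2) yields

$$w^k_l\le r_{j+1}\le\eta(r_j)\quad(l\in\alpha),\qquad\qquad w^k_l>r_j\quad(l\notin\alpha).$$

Apply $(*)$ with $r=r_j$ to obtain $(\hat x^k,\hat w^k)\in W$, where $\hat w^k=(s(\hat x^k),\hat y^k)$. The components of $\hat w^k$ in $\alpha$ vanish. The others have moved by less than $r_j$, so they remain positive. In other words, for every $i$,

$$s_i(\hat x^k)=0\iff y^*_i>0,\qquad\qquad\hat y^k_i=0\iff s_i(x^*)>0.$$

By Proposition 1, the first equivalence gives $\hat x^k\in\operatorname{ri}B(x^*)$ and the second gives $x^*\in\operatorname{ri}B(\hat x^k)$. Finally, $\|\hat x^k-x^k\|_\infty<1/k$, so $\hat x^k\to x^*$. ∎

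Boundedness of $K$ can be replaced by a weak coercivity condition.

**Corollary 1** *Suppose there are a point $u\in\operatorname{ri}K$ and a compact set $D$ such that $\langle\phi(x),x-u\rangle\ge0$ for all $x\in K\setminus D$. Then* VI$(\phi,K)$ *has a cross-nondegenerate solution.*

**Proof.** Intersect $K$ with a cube whose interior contains $u$ and $D$. Let $x^*$ be a cross-nondegenerate solution on this polytope. If $x^*$ is interior to the cube, we are done. Otherwise, append the inequalities of the cube to $s$. Then $s(u)>0$, and the set $I$ of constraints active at $x^*$ is nonempty. Choose a companion $\hat x\notin D$ so close to $x^*$ that $s_i(\hat x)<s_i(u)$ for $i\in I$. The vector $\phi(\hat x)$ has a multiplier that is positive exactly on $I$. Hence (1) gives $\langle\phi(\hat x),\hat x-u\rangle<0$, a contradiction. ∎

## 4 Nondegenerate solutions of nonlinear problems

We now give three conditions under which a nondegenerate solution exists, and show that each is sharp.

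### 4.1 Functions whose negatives are pseudomonotone

Following Karamardian [13], $-\phi$ is *pseudomonotone* on a set $X$ if

$$\langle\phi(x),x'-x\rangle\le0\ \Longrightarrow\ \langle\phi(x'),x'-x\rangle\le0\qquad\text{for all }x,x'\in X.$$

This holds for $\phi(x)=Mx+q$ whenever $M$ is negative semidefinite, and in particular when $M$ is skew-symmetric.

**Theorem 2** *Let $\phi$ be continuous on a convex set $X\subseteq\mathbb R^n$. Then the following are equivalent:*

(i) *$-\phi$ is pseudomonotone on $X$.*

(ii) VI$(\phi,K)$ *has a nondegenerate solution for every polytope $K\subseteq X$.*

**Proof.** Assume (i), and take a solution $x^*$ and a companion $\hat x$ from Theorem 1. Since $\langle\phi(x^*),\hat x-x^*\rangle=0$, we get $\kappa\le0$. By Proposition 2, $x^*$ is nondegenerate.

If (i) fails, there are $x,x'\in X$ such that, with $x_t:=x+t(x'-x)$, the function $h(t):=\langle\phi(x_t),x'-x\rangle$ satisfies $h(0)\le0<h(1)$. Let $t_0$ be its last zero in $[0,1]$, and let $K$ be the segment $[x_{t_0},x']$. The only solution on $K$ is the endpoint $x_{t_0}$. It is degenerate because $B(x_{t_0})=K$. ∎

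### 4.2 Problems on Cartesian products

Let $G$ be a directed graph on $\{1,\dots,N\}$; a loop counts as a cycle of length one. Let $K=K_1\times\dots\times K_N$, and partition $x$ and $\phi$ accordingly. We say that $\phi$ *conforms to* $G$ if each block $\phi_i(x)$ depends only on those blocks $x_j$ for which $(i,j)$ is an arc.

**Theorem 3** *The following are equivalent:*

(i) *$G$ has no directed cycle of odd length.*

(ii) VI$(\phi,K)$ *has a nondegenerate solution whenever $K_1,\dots,K_N$ are polytopes and $\phi$ is continuous and conforms to $G$.*

**Proof.** We have $B(x)=\prod_iB_i(x)$, where $B_i(x)$ is the set of minimizers of $\langle\phi_i(x),\cdot\rangle$ on $K_i$. Relative interiors factor in the same way.

Assume (i). Suppose first that the vertices split into two classes $S$ and $T$, possibly empty, with no arc inside either class. Take $x^*$ and $\hat x$ from Theorem 1, and put

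$$z_i:=\hat x_i\quad(i\in S),\qquad z_i:=x^*_i\quad(i\in T).$$

For $i\in S$ we have $B_i(z)=B_i(x^*)$, and for $i\in T$ we have $B_i(z)=B_i(\hat x)$. In both cases $z_i\in\operatorname{ri}B_i(z)$. Thus $z$ is a nondegenerate solution.

In general we use induction on $N$. Choose a strongly connected component $V$ that no arc leaves, and fix $v\in V$. A closed directed walk decomposes into directed cycles, so its length is even. It follows that all directed walks from $v$ to a given vertex of $V$ have the same parity. This parity splits $V$ into two classes as above. The problem in the blocks of $V$ involves no other variables, and so it has a nondegenerate solution. Fix those blocks at that solution and apply the induction hypothesis to the remaining blocks, if any.

Conversely, suppose that $G$ has an odd directed cycle. Take every $K_i=[0,1]$. Put $\phi_i(x)=x_j$ when $(i,j)$ is an arc of the cycle, and $\phi_i=0$ off the cycle. At a nondegenerate solution, each arc $(i,j)$ of the cycle would satisfy $x_i=0\iff x_j>0$. This is impossible on an odd cycle. ∎

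Consider a finite game. Let $K_i$ be the simplex of mixed strategies of player $i$, and let $-\phi_i(x)$ list the expected payoffs of that player's pure strategies. The nondegenerate solutions are then the *quasi-strict* equilibria, in which each player's support is exactly the set of pure best replies.

**Corollary 2** *Let $G$ have no odd directed cycle. Suppose that, in a finite game, the payoff of each player $i$ depends only on the strategies of $i$ and of the players $j$ for which $(i,j)$ is an arc. Then the game has a quasi-strict equilibrium.*

**Remark.** This covers all graphical games on bipartite graphs, such as trees and grids. Two players give Norde's theorem [16]. General games with three or more players need not have a quasi-strict equilibrium; see [1], [11]. The formation of $z$ from $\hat x$ and $x^*$ parallels the last step of the bimatrix proof of Hansen and Nie [11], who combine opposite ends of two chains of faces. Their construction uses the polyhedrality of the best-reply regions, which is not available here.

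### 4.3 Error bounds

Consider the following condition at a solution $\bar x$:

$$\text{for each }\varepsilon>0,\qquad\operatorname{dist}(x,\mathrm{SOL})\le\varepsilon\sqrt{g(x)}\quad\text{for all }x\in K\text{ near }\bar x.\tag{3}$$

Since $\operatorname{dist}(x,\mathrm{SOL})\le\|x-\bar x\|$, it follows from any local bound $\operatorname{dist}(x,\mathrm{SOL})\le\nu\,g(x)^\theta$ with $\theta>1/2$.

**Theorem 4** *Let $\phi$ be locally Lipschitz and let $\Omega$ be essential. If (3) holds at every solution in $\Omega$, then $\Omega$ contains a nondegenerate solution.*

**Proof.** Apply Proposition 3 with $\beta(t)=\mu/t$. For small $\mu$ we get $x=x(\mu)\in\Omega\cap K$ and a multiplier $y$ for $\phi(x)$ with $y_is_i(x)=\mu$ for all $i$. By (1), $g(x)\le m\mu$. Along a sequence $\mu\to0$, the points $x$ converge to a solution in $\Omega$. Let $z=z(\mu)$ be a solution nearest to $x$. By (3), $\|x-z\|=o(\sqrt\mu)$, and $z\in\Omega$ for small $\mu$.

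Suppose that all these points $z$ are degenerate. Then some $s_i$ vanishes at $z$ but not on all of $B(z)$. Passing to a subsequence, we may assume that $i$ and the face $B(z)$ do not depend on $\mu$. Fix $u$ in this face with $s_i(u)>0$, and put $v:=z+\sqrt\mu\,(u-z)$. Since $v\in B(z)$, we have $\langle\phi(z),v-x\rangle\le0$. Also $\|v-x\|=O(\sqrt\mu)$. Therefore

$$y_is_i(v)\le\langle y,s(v)\rangle=m\mu+\langle\phi(x),v-x\rangle\le m\mu+\|\phi(x)-\phi(z)\|\,\|v-x\|=m\mu+o(\mu).$$

On the other hand, $s_i(x)=s_i(x)-s_i(z)=o(\sqrt\mu)$, and so

$$\frac{y_is_i(v)}{\mu}=\frac{\sqrt\mu\,s_i(u)}{s_i(x)}\to\infty.$$

This is a contradiction. ∎

**Example.** For $\phi(x)=x^a$ on $[0,1]$ with $a>0$, the only solution is degenerate and $g(x)=x^{1+a}$. The case $a=1$ shows that an error bound with exponent $1/2$ is not enough. The case $a=1/2$ shows that Lipschitz continuity cannot be omitted.

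## 5 Nondegenerate solutions of affine problems

From now on $\phi(x)=Mx+q$, and the problem is denoted by AVI$(M,q,K)$. Neither $K$ nor SOL is assumed bounded. Let $R$ be the recession cone of $K$, let $Q(x):=\langle Mx,x\rangle$, and put

$$\mathrm{Feas}:=\{x\in K:g(x)<\infty\}=\{x\in K:\phi(x)\in R^*\},\qquad E:=\{x\in K:g(x)\le Q(x)\}.$$

By linear programming duality, $E$ is the set $\mathrm E(M,q,K)$ of [19]. We consider two conditions.

**(A1)** $Q(d)\ge0$ for all $d\in R$.

**(A2)** If $d\in R$, $Q(d)=0$, and $x$ minimizes $\langle Md,\cdot\rangle$ over $K$, then $\langle Mx+q,d\rangle\ge0$.

Conditions of this type are customary for proving mere solvability [2], [4], [10]. Both hold trivially when $K$ is bounded or $M$ is strictly copositive on $R$. They also hold when $M$ is positive semidefinite and there is a point $x'\in\mathrm{Feas}$. In that case $Q(d)=0$ gives $M^td=-Md$, so that, for $d$ and $x$ as in (A2),

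$$\langle\phi(x),d\rangle=\langle\phi(x'),d\rangle+\langle Md,x'-x\rangle\ge0.$$

Theorem 6 will show that they hold under the hypotheses of Sznajder and Gowda as well.

**Theorem 5** (i) *Under* (A1) *and* (A2), AVI$(M,q,K)$ *has a cross-nondegenerate solution.*

(ii) *For a cross-nondegenerate solution $x^*$ of any AVI, the following are equivalent:*

- (a) *$x^*$ is nondegenerate.*
- (b) *For some $\nu>0$, $\operatorname{dist}(x,\mathrm{SOL})\le\nu g(x)$ for all $x\in K$ near $x^*$.*
- (c) *Condition (3) holds at $x^*$.*
- (d) *$Q(x-x^*)\le0$ whenever $x\in B(x^*)$ and $x^*\in B(x)$.*

(iii) *Under* (A1) *and* (A2), *a nondegenerate solution exists if $Q$ is concave on* Feas, *or if (3) holds at every solution.*

We apply Theorem 1 to truncations of $K$ and examine what happens at infinity, as in Eaves' proof of the basic theorem of complementarity [5]. This step needs no assumption on $M$.

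**Proposition 4** *Let $c_1,\dots,c_p$ be vectors such that $\gamma(d):=\max_j\langle c_j,d\rangle$ is positive on $R\setminus\{0\}$. Suppose that* AVI$(M,q,K)$ *has no cross-nondegenerate solution. Then there exist $d\in R$, $\hat x\in K$, numbers $\theta\ge0$ and $\lambda>0$, and vectors $c,\hat c\in\operatorname{conv}\{c_j:\langle c_j,d\rangle=1\}$ such that*

$$Md+\theta c\in R^*\cap d^\perp,\qquad M\hat x+q+\lambda\hat c\in R^*\cap d^\perp,$$

*and $\hat x$ minimizes $\langle Md+\theta c,\cdot\rangle$ over $K$.*

**Proof.** For positive integers $k>\gamma(x^0)$, the set $K^{(k)}:=\{x\in K:\gamma(x)\le k\}$ is a polytope with the same affine hull as $K$. The point $x^0$ satisfies all of its inequalities strictly. Let $x^k$ be a cross-nondegenerate solution on $K^{(k)}$, with a companion $\hat x^k$. We must have $\gamma(x^k)=k$, since otherwise $x^k$ would be cross-nondegenerate on $K$.

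The sequence $x^k/k$ is bounded. If it were not, a subsequence of $x^k/\|x^k\|$ would converge to a nonzero vector of $R$ at which $\gamma$ vanishes. Pass to a subsequence along which $x^k/k\to d\in R$ and the sets

$$I:=\{i:s_i(x^k)=0\},\qquad\hat I:=\{i:s_i(\hat x^k)=0\},\qquad J:=\{j:\langle c_j,x^k\rangle=k\}\ne\emptyset$$

are constant. Then $\langle a_i,d\rangle=0$ for $i\in I$, and $\langle c_j,d\rangle=1$ for $j\in J$. In particular, $C_I\subseteq R^*\cap d^\perp$.

Let $\hat x$ be any one of the points $\hat x^k$. Proposition 1, applied to $K^{(k)}$ at $x^k$, gives

$$\phi(\hat x)+\sum_{j\in J}\lambda_jc_j\in C_I$$

with all $\lambda_j>0$. Writing the sum as $\lambda\hat c$, we get the second assertion.

The point $x^k$ belongs to the face of $K^{(k)}$ whose relative interior contains $\hat x^k$. So every constraint active at $\hat x^k$ is active at $x^k$, and in particular $\hat I\subseteq I$. Since $-\phi(x^k)$ is normal to $K^{(k)}$ at $\hat x^k$,

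$$Mx^k+q\in C_{\hat I}-\operatorname{cone}\{c_j:j\in J\}.$$

The right side is a closed cone independent of $k$. Dividing by $k$ and taking limits, we obtain $Md+\theta c\in C_{\hat I}\subseteq C_I$ for suitable $\theta$ and $c$. This is the first assertion. The last one follows from $C_{\hat I}=-N_K(\hat x)$. ∎

**Proof of Theorem 5.** Suppose that (i) fails, and apply Proposition 4 with $\gamma=\|\cdot\|_\infty$. Taking inner products with $d$ gives

$$Q(d)=-\theta\qquad\text{and}\qquad\langle M\hat x+q,d\rangle=-\lambda<0.$$

By (A1), $\theta=0$. Thus $Q(d)=0$ and $\hat x$ minimizes $\langle Md,\cdot\rangle$ over $K$, contradicting (A2).

For (ii), let $\hat x$ be a companion of $x^*$. Put $\kappa:=Q(\hat x-x^*)$ and $x_t:=x^*+t(\hat x-x^*)$. Since $\phi(x_t)=(1-t)\phi(x^*)+t\phi(\hat x)$, we have

$$x^*\in B(x_t)\quad\text{and}\quad g(x_t)=\langle\phi(x_t),x_t-x^*\rangle=\kappa t^2\qquad(0\le t\le1).\tag{4}$$

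(a) ⇒ (d). Let $x$ be as in (d). The face $B(x)$ contains $x^*\in\operatorname{ri}B(x^*)$, so it contains all of $B(x^*)$, and hence $x$. Both $\phi(x)$ and $\phi(x^*)$ are therefore orthogonal to $x-x^*$, and $Q(x-x^*)=0$.

(d) ⇒ (a). Take $x=\hat x$ and use Proposition 2.

(a) ⇒ (b). Let $I$ be the active set at $x^*$, and let $V:=\{v\in L:\langle a_i,v\rangle=0\text{ for }i\in I\}$. Let $v(x)$ be the orthogonal projection of $\phi(x)$ onto $V$. The cone $C_I$ spans $V^\perp$, and $\phi(x^*)$ has a multiplier that is positive exactly on $I$. So $v(x^*)=0$, and there is a $\sigma>0$ such that, for $x$ near $x^*$, the vector $\phi(x)-v(x)$ has a multiplier $y$ with $y_i\ge\sigma$ on $I$ and $y_i=0$ elsewhere. In particular, all points near $x^*$ of the affine subspace

$$Z:=\{x\in\operatorname{aff}K:\ v(x)=0,\ s_i(x)=0\text{ for }i\in I\}$$

are solutions.

Choose $\rho>0$ so that $x^*+v\in K$ for all $v\in V$ with $\|v\|\le2\rho$. Let $x\in K$ be near $x^*$, with $\|x-x^*\|\le\rho$. Put $u:=x^*-2\rho\,v(x)/\|v(x)\|$, or $u:=x^*$ if $v(x)=0$. By (1),

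$$g(x)\ge\langle\phi(x),x-u\rangle=\langle y,s(x)\rangle+\langle v(x),x-x^*\rangle+2\rho\|v(x)\|\ge\sigma\sum_{i\in I}s_i(x)+\rho\|v(x)\|.$$

The last expression is a norm of the residual in the linear equations defining $Z$. It is therefore at least a fixed positive multiple of $\operatorname{dist}(x,Z)$. The projection of $x$ onto $Z$ lies within $\|x-x^*\|$ of $x^*$, so it is a solution. This proves (b).

(b) ⇒ (c) was noted after (3).

(c) ⇒ (a). Suppose that $\kappa>0$. The set SOL is a finite union of polyhedra, so near $x^*$ it agrees with $x^*+D$ for a closed, possibly nonconvex, cone $D$. By (4), $\hat x-x^*\notin D$. Hence $\operatorname{dist}(x_t,\mathrm{SOL})$ is a fixed positive multiple of $t$ for small $t$, while $\sqrt{g(x_t)}=t\sqrt\kappa$. This contradicts (3).

Finally, every $x$ in (d) lies in Feas, so concavity of $Q$ on Feas implies (d). Thus (iii) follows from (i) and (ii). ∎

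We now specialize to the setting of [19].

**Theorem 6** *Let $M$ be copositive on $K$.*

(i) *If $E\ne\emptyset$ and $Q$ is bounded on $E$, then* (A2) *holds.*

(ii) *If* (A2) *holds, then* AVI$(M,q,K)$ *has a cross-nondegenerate solution. Every such solution is nondegenerate if, in addition, $Q$ is concave on $E$ or $\mathrm{SOL}=E$.*

**Proof.** The function

$$\ell(x):=g(x)-Q(x)=\sup_{u\in K}\,[\langle q,x\rangle-\langle\phi(x),u\rangle]$$

is convex on $K$, and $E=\{x\in K:\ell(x)\le0\}$.

(i) Suppose that $d$ and $x$ violate (A2). Since $Q(d)=0$ and $Q(x+td)\ge0$ for all $t\ge0$, we have $\langle Mx,d\rangle+\langle Md,x\rangle\ge0$. Hence

$$\delta:=\langle q,d\rangle-\langle Md,x\rangle\le\langle Mx+q,d\rangle<0.$$

Let $z\in E$. Because $x$ minimizes $\langle Md,\cdot\rangle$ over $K$, we get $\ell(z+td)\le\ell(z)+t\delta\le t\delta$. Thus $z+td\in E$ and $Q(z+td)\ge-t\delta$ for all $t\ge0$. This contradicts the boundedness of $Q$ on $E$.

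(ii) Copositivity on $K$ implies (A1), so Theorem 5 gives a cross-nondegenerate solution. Let $x^*$ be any such solution, and use the notation of (4). The function

$$t\mapsto\ell(x_t)=\langle q,x_t\rangle-\langle\phi(x_t),x^*\rangle$$

is affine on $[0,1]$. By copositivity it is at most $g(x_t)=\kappa t^2$. It is therefore nonpositive for all small $t\ge0$, which means that $x_t\in E$. If $\mathrm{SOL}=E$, then (4) gives $\kappa=0$. If $Q$ is concave on $E$, then $\kappa$, the coefficient of $t^2$ in $Q(x_t)$, is nonpositive. In either case Proposition 2 applies. ∎

Theorem 11 of [19] is the case in which $Q$ vanishes on $E\ne\emptyset$. Then $Q$ is both bounded and concave on $E$, and the remaining conclusion $\mathrm{SOL}=E$ is immediate from the definition of $E$.

The next example shows that (A2) cannot be omitted from Theorem 5 or from Theorem 6(ii).

**Example.** Let

$$K=[1,2]\times[0,\infty),\qquad M=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad q=\begin{pmatrix}0\\-2\end{pmatrix}.$$

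Then $\phi(x)=(0,x_1-2)$, and $Q(x)=x_1x_2\ge0$ on $K$. Also

$$\mathrm{SOL}=E=\mathrm{Feas}=\{2\}\times[0,\infty).$$

At every solution $B(x^*)=K$, whereas $B(x)=\emptyset$ for all $x\in\operatorname{ri}K$. So no solution has a companion, and in particular none is nondegenerate.

**Remark.** Theorem 12 in the December 1996 version of [19] asserts that copositivity on $K$ and $\emptyset\ne\mathrm{SOL}=E$ yield a nondegenerate solution. The example shows that a further hypothesis is needed when $K$ is a general polyhedral set. Theorem 6(ii) supplies one.

For the LCP, copositivity can be weakened further. Recall that $M$ is *semimonotone* if each nonzero $d\ge0$ has an index $i$ with $d_i>0$ and $(Md)_i\ge0$. We write $\mathrm{SOL}(M,0)$ for the solution set of LCP$(M,0)$.

**Theorem 7** *Let $M$ be semimonotone. Suppose that for every nonzero $d\in\mathrm{SOL}(M,0)$ and every $x\ge0$ with $\langle Md,x\rangle=0$, there is an index $i$ with $d_i>0$ and $(Mx+q)_i\ge0$. Then* LCP$(M,q)$ *has a cross-nondegenerate solution $x^*$. In particular, some $\hat x$ satisfies*

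$$\hat x\wedge(Mx^*+q)=0=x^*\wedge(M\hat x+q),\qquad\hat x+Mx^*+q>0,\qquad x^*+M\hat x+q>0.$$

*If (3) holds at $x^*$, then $x^*$ is nondegenerate.*

**Proof.** If there is no such solution, apply Proposition 4 with $K=\mathbb R^n_+$ and the single vector $c_1=e$. On the support of $d$ we get $(Md)_i=-\theta$ and $(M\hat x+q)_i=-\lambda<0$. Semimonotonicity forces $\theta=0$. Then $d\in\mathrm{SOL}(M,0)$ and $\langle Md,\hat x\rangle=0$, contrary to the hypothesis. The remaining statements follow from Proposition 1 and Theorem 5(ii). ∎

**Remark.** The hypotheses of Theorem 7 hold in two classical situations.

- Suppose that $M$ is copositive and $q\in\mathrm{SOL}(M,0)^*$. For $d$ and $x$ as in the theorem, $\langle Mx+q,d\rangle=\langle(M+M^t)d,x\rangle+\langle q,d\rangle\ge0$.
- Suppose that the LCP is feasible and $M$ is in Eaves' class $\mathbf L$ [6]. This means that $M$ is semimonotone and that each nonzero $d\in\mathrm{SOL}(M,0)$ admits nonnegative diagonal matrices $D_1,D_2$ with $z:=D_2d\ne0$ and $M^tz=-D_1Md$. Feasibility gives $\langle q,z\rangle\ge0$. For $x$ as in the theorem, $\langle Mx+q,z\rangle=\langle q,z\rangle\ge0$.

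## 6 Further remarks

Cross-nondegeneracy can be stated in the language of differentiability used in [19]. By Proposition 4 of that paper, $\hat x$ is a companion of a solution $x^*$ exactly when the piecewise affine function $(x,y)\mapsto x-\Pi_K(x-y)$ vanishes and is Fréchet differentiable at both $(x^*,\phi(\hat x))$ and $(\hat x,\phi(x^*))$. On polytopes, Theorem 1 thus adds a differentiability statement to the existence theorem of Hartman and Stampacchia [12] without adding a hypothesis.

The equivalence in Theorem 5(ii) is local. Without monotonicity, one nondegenerate solution need not give an error bound at the other solutions, even under (A1) and (A2). Take $K=\mathbb R^2_+$ and $\phi(x)=(x_2,x_1)$. The solution $(1,0)$ is nondegenerate, yet the point $(t,t)$ has gap $2t^2$ and distance $t$ from SOL. So the implication of Ferris and Pang from an error bound to nondegeneracy extends to our setting, while its converse does not.
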